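# A Short Proof of the Necessary Optimality Conditions for Cardinality-Constrained Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan, Luo and Xiu obtained first- and second-order necessary optimality conditions for smooth cardinality-constrained cone programs under a restricted Robinson constraint qualification. We deduce both from one multiplier rule, which is proved by minimizing a penalty function and separating two convex sets. No metric regularity theorem, conic duality theorem, or intersection rule for tangent or normal cones is used. The assertion that the Fréchet multiplier exists and is unique is proved when the restricted strict qualification holds at a Lagrange multiplier. An example shows that it is false for an arbitrary normal vector.

**Keywords** Cardinality constraint · Cone programming · Necessary optimality condition · Exact penalty

**Mathematics Subject Classification** 90C26 · 90C30 · 90C46

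## 1 Introduction

Many models in regression, portfolio selection and signal recovery bound the number of nonzero variables. Cardinality-constrained cone programming (CCCP) combines such a bound with a smooth objective function and a smooth cone constraint. For this model, Pan, Luo and Xiu [1] introduced the restricted Robinson constraint qualification (RRCQ) and its strict version (RSRCQ). Their central results are a first-order necessary condition [1, Theorem 4.1] and a second-order necessary condition with a curvature term [1, Theorem 5.1].

The proofs in [1] decompose the tangent and normal cones to the feasible set, compute the second-order tangent set to the sparse set, correct parabolic paths to feasible ones, and apply conic duality twice. One can instead work on one coordinate subspace at a time, as Lu and Zhang [2] do at first order, and quote the classical theory of Kawasaki [3] and Cominetti [4]; see [5, Theorems 3.9 and 3.45]. This moves the work into the quoted theorems, whose standard proofs rest on Robinson's stability theorem and on duality. Later treatments include Xiao and Ye [6], who sharpen the conditions for equality and inequality constraints, and Huyen, Jiao and Tuyen [7], who consider $C^{1,1}$ data and quote the first-order theorem from [1].

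Penalty functions offer a more elementary route. The quadratic penalty argument of McShane [8], presented for cone constraints by Haeser and dos Santos [9], produces Lagrange multipliers quickly, but the proof in [9] stops at first order. Ioffe [10] and Burke [11] derive optimality conditions, including second-order ones, by passing to a nonsmooth exact penalty problem. Bertsekas and Ozdaglar [12] prove exactness by a limiting argument, which is adapted in [13] to strict local minimizers of cardinality-constrained nonlinear programs.

Our aim is a single self-contained proof of both theorems. We first add a slack variable, so that the penalty term is a Euclidean norm and is differentiated only where it is nonzero. Exactness then follows in a few lines by an argument of the type used in [8, 12]. We next separate in the space of values of the objective and the constraint, where first and second order can be treated alike. The result is one multiplier rule, Proposition 3.1. Applied to the set $\{0\}$, it gives the first-order multipliers. Applied after a Taylor expansion along a straight line, it gives the second-order condition. Separation in the image space [14] and high-order variations [15] are known ideas, as is exact penalization; the contribution here is the short proof obtained by combining them. The sufficient conditions of [1] are not considered.

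Section 2 fixes the notation, and Sect. 3 proves the multiplier rule. Sections 4 and 5 derive the two theorems. Section 4 also explains a necessary correction to the hypothesis of [1, Theorem 4.1(iii)]. Section 6 concludes.

## 2 Preliminaries

The CCCP problem is

$$\min f(x)\quad\text{s.t.}\quad G(x)\in K,\quad x\in S:=\{x\in\mathbb R^n:\|x\|_0\le s\}. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, $K\subseteq\mathbb R^m$ is a nonempty closed convex cone, $\|x\|_0$ counts the nonzero entries of $x$, and $s$ is an integer with $0<s<n$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb R^n_J:=\operatorname{span}\{e_j:j\in J\}$. For a feasible point $x^*$, put

$$y^*:=G(x^*),\qquad A:=DG(x^*),\qquad \Gamma^*:=\operatorname{supp}(x^*),$$

$$\mathcal J^*:=\{J\subseteq\{1,\dots,n\}:J\supseteq\Gamma^*,\ |J|=s\}.$$

We write $T_S(x^*)$ and $T_K(y^*)$ for the Bouligand tangent cones. A vector $h$ lies in the Clarke tangent cone $T^C_S(x^*)$ if, for all $x^k\to x^*$ in $S$ and $t_k\downarrow0$, there are $h^k\to h$ with $x^k+t_kh^k\in S$. The Fréchet and Clarke normal cones $\hat N_S(x^*)$ and $N^C_S(x^*)$ are the polars of $T_S(x^*)$ and $T_S^C(x^*)$, respectively. The polar of $T_K(y^*)$ is

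$$N_K(y^*)=\{\lambda:\langle\lambda,y-y^*\rangle\le0\ \ \forall y\in K\}.$$

With $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, define

$$\begin{aligned}
\Lambda^B(x^*)&:=\{\lambda\in N_K(y^*):-\nabla_xL(x^*,\lambda)\in\hat N_S(x^*)\},\\
\Lambda^C(x^*)&:=\{\lambda\in N_K(y^*):-\nabla_xL(x^*,\lambda)\in N^C_S(x^*)\},\\
\Lambda_J&:=\{\lambda\in N_K(y^*):\nabla_xL(x^*,\lambda)\perp\mathbb R^n_J\}.
\end{aligned}$$

The first two are the Fréchet and Clarke multiplier sets of [1]. The following lemma restates known formulas [16, 17]; its proof is included for completeness.

**Lemma 2.1** *At any feasible point $x^*$,*

$$T_S(x^*)=\bigcup_{J\in\mathcal J^*}\mathbb R^n_J,\qquad \Lambda^B(x^*)=\bigcap_{J\in\mathcal J^*}\Lambda_J,\qquad \Lambda^C(x^*)=\Lambda_{\Gamma^*}.$$

*In particular, $\Lambda_J\subseteq\Lambda^C(x^*)$ for every $J\in\mathcal J^*$.*

*Proof* Near $x^*$, the set $S$ coincides with the closed cone $W:=\bigcup_{J\in\mathcal J^*}\mathbb R^n_J$, and $W+\mathbb R^n_{\Gamma^*}=W$. Hence $T_S(x^*)=W$, which gives the first two formulas, and $\mathbb R^n_{\Gamma^*}\subseteq T^C_S(x^*)$.

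Conversely, let $h_i\ne0$ for some $i\notin\Gamma^*$. Since $s<n$, some $J\in\mathcal J^*$ omits $i$. Put $x^k:=x^*+k^{-1}\sum_{j\in J\setminus\Gamma^*}e_j\in S$. Whenever $h^k\to h$, the support of $x^k+k^{-2}h^k$ eventually contains $J\cup\{i\}$, so $h\notin T^C_S(x^*)$. Thus $T^C_S(x^*)=\mathbb R^n_{\Gamma^*}$, which gives the third formula. $\square$

Beyond elementary calculus and compactness, we use only the separation theorem: if $U$ and $M$ are disjoint nonempty convex subsets of a Euclidean space, then $\sup_U\ell\le\inf_M\ell$ for some nonzero linear function $\ell$.

## 3 A Multiplier Rule under the Restricted Robinson Constraint Qualification

**Definition 3.1** [1] The RRCQ holds at a feasible point $x^*$ if

$$0\in\operatorname{int}\{y^*+A\mathbb R^n_{\Gamma^*}-K\}. \tag{2}$$

For $\lambda^*\in N_K(y^*)$, the RSRCQ holds at $(x^*,\lambda^*)$ if

$$0\in\operatorname{int}\{y^*+A\mathbb R^n_{\Gamma^*}-K_0\},\qquad K_0:=\{y\in K:\langle\lambda^*,y-y^*\rangle=0\}. \tag{3}$$

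Since $K_0\subseteq K$, condition (3) implies (2).

Throughout this section, $x^*$ is a local minimizer of (1) at which the RRCQ holds, and $J\in\mathcal J^*$ is fixed. We introduce a slack variable $y$, write $p=(x,y)$ and $p^*=(x^*,y^*)$, and set

$$Q:=\mathbb R^n_J\times K,\qquad \varphi(p):=f(x)-f(x^*),\qquad H(p):=G(x)-y.$$

The set $Q$ is closed and convex. Because $\mathbb R^n_J\subseteq S$, there is a closed ball $B$ centered at $p^*$ such that

$$p\in Q\cap B,\ \ H(p)=0\quad\Longrightarrow\quad\varphi(p)\ge0. \tag{4}$$

Because $DH(p^*)(Q-p^*)=y^*+A\mathbb R^n_J-K$ and $J\supseteq\Gamma^*$, the RRCQ gives

$$0\in\operatorname{int}\{DH(p^*)(Q-p^*)\}. \tag{5}$$

**Lemma 3.1** *There is $c>0$ such that $\varphi(p)+c\|H(p)\|\ge0$ for all $p\in Q$ near $p^*$.*

*Proof* Otherwise there are $p^k\to p^*$ in $Q\cap B$ with $\varphi(p^k)+k\|H(p^k)\|<0$. Let $q^k$ minimize

$$\psi_k(p):=\frac{\varphi(p)}{k}+\|H(p)\|+\|p-p^k\|^2$$

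over the compact set $Q\cap B$. Then $\psi_k(q^k)\le\psi_k(p^k)<0$, which has two consequences. First, $\varphi(q^k)<0$, so $H(q^k)\ne0$ by (4). Second, $\|q^k-p^k\|^2\le k^{-1}\max_B|\varphi|$, so $q^k\to p^*$.

Thus $\psi_k$ is differentiable at $q^k$, and $q^k\in\operatorname{int}B$ for large $k$. Put $\nu^k:=H(q^k)/\|H(q^k)\|$. Since $Q$ is convex, for large $k$ and every $q\in Q$ we have

$$0\le\langle\nabla\psi_k(q^k),q-q^k\rangle=\Big\langle\frac{\nabla\varphi(q^k)}{k}+DH(q^k)^\top\nu^k+2(q^k-p^k),\ q-q^k\Big\rangle.$$

Along a subsequence, $\nu^k$ tends to a unit vector $\nu$. In the limit, $\langle\nu,DH(p^*)(q-p^*)\rangle\ge0$ for all $q\in Q$, contrary to (5). $\square$

**Definition 3.2** Let $F:=(\varphi,H)$. A pair $(\alpha,u)\in\mathbb R\times\mathbb R^m$ is a *variation* if $F(p^k)/\varepsilon_k\to(\alpha,u)$ for some $p^k\to p^*$ in $Q$ and some $\varepsilon_k\downarrow0$.

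No relation between $\varepsilon_k$ and $\|p^k-p^*\|$ is required. This is why the next result serves at both first and second order.

**Proposition 3.1** (Multiplier rule) *For every nonempty convex set $Z$ of variations, there is $\lambda\in\Lambda_J$ such that*

$$\alpha+\langle\lambda,u\rangle\ge0\qquad\forall(\alpha,u)\in Z. \tag{6}$$

*Proof* We claim that the convex set

$$M:=Z+\{\tau DF(p^*)(q-p^*):\tau\ge0,\ q\in Q\}$$

also consists of variations. Let $F(p^k)/\varepsilon_k\to(\alpha,u)\in Z$ as in Definition 3.2. The points $\tilde p^k:=p^k+\varepsilon_k\tau(q-p^k)$ tend to $p^*$ and lie in $Q$ once $\varepsilon_k\tau\le1$. Since $F$ is continuously differentiable,

$$\frac{F(\tilde p^k)-F(p^k)}{\varepsilon_k}\to\tau DF(p^*)(q-p^*),$$

and the claim follows.

By Lemma 3.1, no variation lies in the open convex cone $U:=\{(\alpha,u):\alpha+c\|u\|<0\}$. Separate $U$ from $M$ by a nonzero linear function $\ell$. As $U$ is a cone, $\sup_U\ell=0$, so $\ell\ge0$ on $M$. As $U$ is open and contains $(-1,0)$, we have $\ell(-1,0)<0$. After scaling, $\ell(\alpha,u)=\alpha+\langle\lambda,u\rangle$ for some $\lambda\in\mathbb R^m$. The inequality $\ell\ge0$ on $M$ now reads

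$$\alpha+\langle\lambda,u\rangle+\tau\big[\langle\nabla_xL(x^*,\lambda),x-x^*\rangle-\langle\lambda,y-y^*\rangle\big]\ge0$$

for all $(\alpha,u)\in Z$, $\tau\ge0$, $x\in\mathbb R^n_J$ and $y\in K$.

Taking $\tau=0$ gives (6). Letting $\tau\to\infty$ shows that the bracket is nonnegative. With $x=x^*$ this gives $\lambda\in N_K(y^*)$, and with $y=y^*$ it gives $\nabla_xL(x^*,\lambda)\perp\mathbb R^n_J$. $\square$

## 4 First-Order Optimality Conditions

**Theorem 4.1** (First-order necessary condition) *Let $x^*$ be a local minimizer of (1).*

(i) *Under the RRCQ at $x^*$, the point $d=0$ solves*

$$\min_d\ \nabla f(x^*)^\top d\quad\text{s.t.}\quad d\in T_S(x^*),\ \ Ad\in T_K(y^*). \tag{7}$$

(ii) *Under the RRCQ at $x^*$, the set $\Lambda^C(x^*)$ is nonempty, convex and compact.*

(iii) *Under the RSRCQ at $(x^*,\lambda^*)$, where $\lambda^*\in\Lambda^C(x^*)$, we have $\Lambda^B(x^*)=\Lambda^C(x^*)=\{\lambda^*\}$.*

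*Proof* The RRCQ holds in all three parts. The origin is a variation (take $p^k=p^*$), so Proposition 3.1 with $Z=\{0\}$ gives

$$\emptyset\ne\Lambda_J\subseteq\Lambda^C(x^*)\qquad\forall J\in\mathcal J^*. \tag{8}$$

(i) A feasible point $d$ of (7) lies in $\mathbb R^n_J$ for some $J\in\mathcal J^*$. For $\lambda\in\Lambda_J$ we get $\nabla f(x^*)^\top d=-\langle\lambda,Ad\rangle\ge0$.

(ii) The set $\Lambda^C(x^*)=\Lambda_{\Gamma^*}$ is closed and convex, and it is nonempty by (8). For $\lambda\in\Lambda^C(x^*)$, $h\in\mathbb R^n_{\Gamma^*}$ and $y\in K$,

$$\langle\lambda,y^*+Ah-y\rangle=-\nabla f(x^*)^\top h+\langle\lambda,y^*-y\rangle\ge-\nabla f(x^*)^\top h. \tag{9}$$

By (2), for some $\delta>0$ each of the vectors $\pm\delta e_i\in\mathbb R^m$ has the form $y^*+Ah-y$. So (9) bounds each $\pm\delta\lambda_i$ from below by a constant independent of $\lambda$, and $\Lambda^C(x^*)$ is bounded.

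(iii) Equality holds in (9) when $\lambda=\lambda^*$ and $y\in K_0$. Subtracting, we find that every $\lambda\in\Lambda^C(x^*)$ satisfies

$$\langle\lambda-\lambda^*,v\rangle\ge0\qquad\forall v\in y^*+A\mathbb R^n_{\Gamma^*}-K_0.$$

By (3), this forces $\lambda=\lambda^*$. Now (8) gives $\Lambda_J=\{\lambda^*\}$ for every $J\in\mathcal J^*$, and Lemma 2.1 gives $\Lambda^B(x^*)=\{\lambda^*\}$. $\square$

The subtraction in (iii) is the usual uniqueness argument; compare [5, Proposition 4.47] and [1, Lemma 3.2].

In (iii), the strict qualification is imposed at a Lagrange multiplier, as in its classical form [5, Definition 4.46]. The statement printed in [1], and repeated in [7, Lemma 3.3], asks only that $\lambda^*\in N_K(y^*)$. Read literally, that statement is false.

*Example 4.1* Let $n=3$, $s\in\{1,2\}$, $K=\mathbb R^2_+$, $x^*=(1,0,0)^\top$, and

$$f(x)=x_1,\qquad G(x)=(x_1-1-x_2,\ x_1-1-x_3)^\top.$$

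A feasible point near $x^*$ has $x_2=0$ or $x_3=0$, and hence $x_1\ge1$. So $x^*$ is a local minimizer. For $\lambda^*=0\in N_K(y^*)$ we have $K_0=K$, and (3) holds because $\mathbb R(1,1)^\top-\mathbb R^2_+=\mathbb R^2$. However,

$$\nabla_xL(x^*,\lambda)=(1+\lambda_1+\lambda_2,\,-\lambda_1,\,-\lambda_2)^\top.$$

If $s=2$, a Fréchet multiplier would make all three entries vanish, so $\Lambda^B(x^*)=\emptyset$. If $s=1$, then $\Lambda^B(x^*)$ is the segment $\{\lambda\le0:\lambda_1+\lambda_2=-1\}$. Thus both existence and uniqueness can fail when $\lambda^*$ is not a multiplier.

## 5 Second-Order Optimality Conditions

The critical cone of (1) at $x^*$ is

$$C(x^*):=\{d\in T_S(x^*):Ad\in T_K(y^*),\ \nabla f(x^*)^\top d=0\}.$$

The outer second-order tangent set $T^2_K(y^*,Ad)$ consists of all $z$ for which there are $t_k\downarrow0$ and $y^k\in K$ with

$$y^k=y^*+t_kAd+\tfrac12t_k^2z+o(t_k^2). \tag{10}$$

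We write $\sigma(\lambda,\mathcal T):=\sup_{z\in\mathcal T}\langle\lambda,z\rangle$, with $\sigma(\lambda,\emptyset)=-\infty$.

**Theorem 5.1** (Second-order necessary condition) *Let $x^*$ be a local minimizer of (1) at which the RRCQ holds and $f$, $G$ are twice differentiable. For every $d\in C(x^*)$ and every convex set $\mathcal T\subseteq T^2_K(y^*,Ad)$, there is $\lambda\in\Lambda^C(x^*)$ such that*

$$\langle d,\nabla^2_{xx}L(x^*,\lambda)d\rangle-\sigma(\lambda,\mathcal T)\ge0. \tag{11}$$

*In particular, the supremum of the left-hand side over $\Lambda^C(x^*)$ is nonnegative. Moreover, for any $J\in\mathcal J^*$ with $d\in\mathbb R^n_J$, one can choose $\lambda\in\Lambda_J$.*

*Proof* Such a $J$ exists by Lemma 2.1; fix one. If $\mathcal T=\emptyset$, the assertion follows from (8), so assume $\mathcal T\neq\emptyset$.

Given $z\in\mathcal T$, take $t_k$ and $y^k$ as in (10), and put $p^k:=(x^*+t_kd,\,y^k)\in Q$. Since $\nabla f(x^*)^\top d=0$, Taylor's formula gives

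$$\frac{F(p^k)}{t_k^2/2}\to\big(\langle d,\nabla^2f(x^*)d\rangle,\ D^2G(x^*)(d,d)-z\big).$$

As $z$ ranges over $\mathcal T$, these limits form a nonempty convex set of variations. Proposition 3.1 yields $\lambda\in\Lambda_J\subseteq\Lambda^C(x^*)$ with

$$\langle d,\nabla^2f(x^*)d\rangle+\langle\lambda,D^2G(x^*)(d,d)\rangle-\langle\lambda,z\rangle\ge0\qquad\forall z\in\mathcal T,$$

which is (11). $\square$

## 6 Conclusions

The first- and second-order necessary conditions for the CCCP problem under the RRCQ follow from one penalty inequality and one separation. When the RSRCQ holds at a multiplier, the Fréchet multiplier exists because all the nonempty sets $\Lambda_J$ lie in one singleton. The proof never computes a tangent or normal cone to the feasible set, constructs a feasible path, or forms a dual problem. It also does not need the assumption $x^*\ne0$ made in [1], and it uses only that $K$ is closed and convex.
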